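\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\og}{\overline{\gamma}}
\newcommand{\ok}{\overline{\kappa}}

\title{Privacy-Constrained Signals\\ with a Hidden Sensitive Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the Blackwell frontier of privacy-constrained signals without assuming that the designer's data determine the sensitive variable. A signal is undominated exactly when its posteriors are boundedly complete modulo the directions in which the constraint is slack. For a finite sensitive variable and a closed convex constraint, this is a rank test. The two-stage decomposition of Xu and Zhao holds for every constraint if and only if the designer's belief about the sensitive variable is a boundedly complete statistic. Applications cover ex-post privacy, leakage budgets and posterior-mean privacy, where we correct the existing characterization.
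\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

A data holder must often protect an attribute that it has never recorded. A lender may not know an applicant's race, and a retailer may not know a customer's health, yet addresses and purchases are informative about both. Which releases of such data are the most informative, given a limit on what may be learned about the attribute?

\citet{xu2025} answer this question when the sensitive variable $\tilde\theta$ is a function of the data $\tilde\omega$. Extending the theory of perfect privacy of \citet{he2021} and \citet{strack2024}, they require the distribution of posteriors about $\tilde\theta$ to lie in a closed set $\cP$ that is stable under garbling. Their main theorem obtains every undominated signal in two stages. The first stage leaks a maximal element of $\cP$, and the second adds as much as possible without moving beliefs about $\tilde\theta$. We allow an arbitrary joint distribution of $(\tilde\omega,\tilde\theta)$. The decomposition can then fail badly. In Example~\ref{ex:missing}, the only two-stage signal is worthless in a decision problem that a perfectly private signal solves without error.

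Theorem~\ref{thm:main} characterizes the frontier for every joint distribution and every $\cP$ stable under garbling. Its condition is checked posterior by posterior: each way of splitting a posterior must move the belief about $\tilde\theta$ in a direction in which the constraint binds. For finite $\Theta$ and closed convex $\cP$, Theorem~\ref{thm:finite} shows that the slack directions form a canonical subspace at each belief, which depends on the constraint and the leakage but not on the data. A signal is undominated if and only if the states it pools are linearly independent modulo this subspace.

Theorem~\ref{thm:complete} determines the exact scope of the two-stage decomposition. It holds for every $\cP$ if and only if the statistic $\mathbb P(\tilde\theta\in\cdot\mid\tilde\omega)$ is boundedly complete. An observed sensitive variable satisfies this condition trivially, so the theorem of Xu and Zhao is a special case. When the condition fails, the decomposition already fails for a bound with two support points.

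Section~\ref{sec:sets} takes up the frontier of $\cP$ itself, for which Xu and Zhao ask for a general method. Proposition~\ref{prp:frontier} gives a criterion for all closed convex $\cP$, and Proposition~\ref{prp:budget} treats ex-post constraints and leakage budgets. Proposition~\ref{prp:mean} solves posterior-mean privacy. Contrary to Proposition~3 of \citet{xu2025}, an undominated signal need not attain the bound on posterior means, even when $\tilde\theta$ is observed. We identify exactly the bounds for which it must.

Mechanisms without access to the sensitive variable are familiar in information theory \citep{basciftci2016}. Under perfect privacy, \citet{rassouli2021} reduce their design to the vertices of a polytope of posteriors, and \citet[Proposition~28.25]{ercan2026} treats the corresponding Blackwell comparison. There the constraint applies to each posterior separately, whereas ours couples all of them. \citet{yang2026} give an envelope characterization of persuasion under perfect privacy. Our slack subspaces extend the irreducible components of martingale transport \citep{beiglbock2016,demarch2019,obloj2017} from a single target distribution to a convex set of targets. The ideas of using a dilation of maximal support and limits of Jensen gaps come from De March and Touzi. \citet{wang2026} applies their components to a different question, the extreme points of the set of mean-preserving contractions.

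Section~\ref{sec:model} sets up the model, Section~\ref{sec:char} states the three theorems, and Section~\ref{sec:sets} applies them. Section~\ref{sec:disc} concludes. The Appendix contains the proofs.

\section{Model}\label{sec:model}

The \emph{state} $\tilde\omega\sim\mu_0$ takes values in a standard Borel space $\Omega$ and is all that the designer observes. The \emph{sensitive variable} $\tilde\theta$ takes values in a Polish space $\Theta$ and has conditional distribution $k(\omega)\in\Delta(\Theta)$ given $\tilde\omega=\omega$. We call $(\Omega,\mu_0,k)$ the \emph{data}, and say that $\tilde\theta$ is \emph{observed} if $k(\tilde\omega)$ is almost surely a point mass. Without loss of generality, $\Omega$ and $\Theta$ are compact metric spaces and $k$ is continuous.\footnote{Embed $\Theta$ topologically in a compact metric space $\hat\Theta$, and $\Omega$ measurably in $[0,1]$. Replace $\Omega$ by $[0,1]\times\Delta(\hat\Theta)$, the prior by the law of $(\tilde\omega,k(\tilde\omega))$, and $k$ by the second coordinate. The added points form a null set under the prior, hence under almost every posterior. Signals, their order and the topology of the set $\Gamma$ below are unchanged.} Spaces of probability measures carry the weak topology.

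A \emph{signal} is a measurable function of $\tilde\omega$ and of a randomizer independent of $(\tilde\omega,\tilde\theta)$. We identify it with its distribution of posteriors about $\tilde\omega$. The set of signals is thus the compact convex set $\cT$ of all $\tau\in\Delta(\Delta(\Omega))$ with barycenter $\mu_0$. For a signed measure $\eta$ on $\Omega$, write
\[
\eta^\theta:=\int k(\omega)\,\eta(d\omega).
\]
A posterior $\mu$ about the state gives the posterior $\mu^\theta$ about $\tilde\theta$. The \emph{leakage} $\tau^\theta$ is the law of $\mu^\theta$ under $\tau$. It lies in the set $\Gamma$ of all $\gamma\in\Delta(\Delta(\Theta))$ with barycenter $\mu_0^\theta$.

A \emph{dilation} is a Markov kernel $L$ on beliefs such that $L(\mu)$ has barycenter $\mu$. We write $\tau\preceq\tau'$ if $\tau'=\tau L:=\int L(\mu)\,\tau(d\mu)$ for some dilation $L$. This is the order of \citet{blackwell1953}. By \citet{strassen1965}, it holds if and only if $\int V\,d\tau\le\int V\,d\tau'$ for all continuous convex $V$. The same definitions apply to beliefs about $\tilde\theta$. In particular, the order is closed, and $\tau\preceq\tau'$ implies $\tau^\theta\preceq\tau'^\theta$.

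\subsection{Privacy-Constrained Signals}

A \emph{privacy-permissible set} is a nonempty set $\cP\subseteq\Gamma$ that satisfies the following assumption. We state closedness and convexity where we need them.

\begin{ass}\label{ass:lower}
Every $\gamma'\in\Gamma$ dominated by an element of $\cP$ belongs to $\cP$.
\end{ass}

A basic example is the closed convex \emph{single-bound} set $\cP_{\og}:=\{\gamma\in\Gamma:\gamma\preceq\og\}$. Let $\Pi_\cP:=\{\tau\in\cT:\tau^\theta\in\cP\}$ be the set of privacy-constrained signals. Its maximal elements are called \emph{undominated} and form the \emph{Blackwell frontier} $\overline\Pi_\cP$. Let $\overline\cP$ be the set of maximal elements of $\{\tau^\theta:\tau\in\Pi_\cP\}$. When $\tilde\theta$ is observed, every leakage is attainable, so $\overline\cP$ is the frontier of $\cP$.

\begin{definition}\label{def:two}
A signal $\tau$ is a \emph{two-stage signal} if there are $\gamma\in\overline\cP$ and a minimal element $\tau_\gamma$ of $\{\tau'\in\cT:\tau'^\theta=\gamma\}$ such that $\tau$ is maximal in $\{\tau'\succeq\tau_\gamma:\tau'^\theta=\gamma\}$.
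\end{definition}

Xu and Zhao call $\tau_\gamma$ a minimum-informative extension. The last set in the definition consists of the joins of $\tau_\gamma$ with conditionally privacy-preserving signals, because extra information leaves the leakage unchanged exactly when it almost surely leaves the belief about $\tilde\theta$ unchanged. Their Theorem~1 says that $\overline\Pi_\cP$ is the set of two-stage signals when $\tilde\theta$ is observed and $\cP$ is closed.\footnote{One could apply that theorem to a hidden variable by declaring $k(\tilde\omega)$ sensitive and pulling $\cP$ back. The frontier of the new permissible set would then be needed as an input. When $k$ is injective, that frontier is $\overline\Pi_\cP$ itself.}

\section{Characterization of Privacy-Constrained Signals}\label{sec:char}

Two-stage signals always account for part of the frontier.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(1)]
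\item If $\cP$ is closed, every signal in $\Pi_\cP$ is dominated by one in $\overline\Pi_\cP$.
\item A signal $\tau$ is a two-stage signal if and only if $\tau\in\overline\Pi_\cP$ and $\tau^\theta\in\overline\cP$.
\end{enumerate}
\end{lemma}

The remaining part can be the valuable one.

\begin{example}[Missing Records]\label{ex:missing}
Let $\tilde\theta$ be a fair bit. Independently of $\tilde\theta$, the record is missing ($\tilde\omega=e$) with probability $1/2$, and otherwise $\tilde\omega=\tilde\theta$. The posterior probability $p$ of $\tilde\theta=1$ must stay in $[1/4,3/4]$. This is the single bound $\og=\frac12\delta_{1/4}+\frac12\delta_{3/4}$.

A signal with leakage $\og$ has $\E|p-1/2|=1/4$, as does full disclosure. Hence none of its posteriors charges both $0$ and $1$. There is therefore a unique two-stage signal, with posteriors $\frac12\delta_0+\frac12\delta_e$ and $\frac12\delta_1+\frac12\delta_e$. It is of no use in guessing whether the record is missing, although announcing that fact reveals nothing about $\tilde\theta$.
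\end{example}

To describe the whole frontier, we compare the ways in which a posterior can be refined with the ways in which the constraint lets beliefs about $\tilde\theta$ move. A \emph{split} of a belief $\mu$ is a signed measure $\eta$ such that $\mu+\eta$ and $\mu-\eta$ are both beliefs. Equivalently, $\eta=h\mu$ with $|h|\le1$ and $\int h\,d\mu=0$. Write $[\mu\pm\eta]:=\frac12\delta_{\mu+\eta}+\frac12\delta_{\mu-\eta}$.

\begin{definition}
Let $N$ be a linear space of signed measures on $\Theta$ with total mass zero. A posterior $\mu$ is \emph{complete modulo $N$} if every bounded measurable $h$ with $(h\mu)^\theta\in N$ vanishes $\mu$-almost surely. Equivalently, $\mu$ has no nonzero split $\eta$ with $\eta^\theta\in N$.
\end{definition}

For $N=\{0\}$, the condition says that $\E_\mu[h\mid\tilde\theta]=0$ forces $h=0$. This is bounded completeness in the sense of \citet{lehmann1950}. It is also the criterion of \citet{douglas1964} for $\mu$ to be extreme among the beliefs with the same $\mu^\theta$.

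Now fix $\gamma\in\cP$. For a continuous convex $\varphi:\Delta(\Theta)\to\R$ and a split $v$ of $\nu\in\Delta(\Theta)$, define
\[
s_\cP(\varphi):=\sup_{\gamma'\in\cP}\int\varphi\,d\gamma'-\int\varphi\,d\gamma,
\qquad
J_\varphi(\nu,v):=\frac{\varphi(\nu+v)+\varphi(\nu-v)}{2}-\varphi(\nu).
\]
If leakage is measured by $\varphi$, then $s_\cP(\varphi)\ge0$ is the unused budget and $J_\varphi(\nu,v)\ge0$ is the cost of the split.

\begin{definition}
A sequence $\Phi=(\varphi_n)$ of continuous convex functions is \emph{binding} for $\cP$ at $\gamma$ if $\sum_n s_\cP(\varphi_n)<\infty$. Its \emph{free directions} at $\nu$ are
\[
N_\Phi(\nu):=\{\lambda v:\ \lambda\in\R,\ v\text{ is a split of }\nu,\ J_{\varphi_n}(\nu,v)\to0\}.
\]
It \emph{certifies} a signal $\tau$ in $\cP$ if it is binding for $\cP$ at $\tau^\theta$ and $\tau$-almost every $\mu$ is complete modulo $N_\Phi(\mu^\theta)$.
\end{definition}

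The splits with $J_{\varphi_n}(\nu,v)\to0$ form a symmetric convex set. Hence $N_\Phi(\nu)$ is a linear space, and all sufficiently small multiples of any of its elements are such splits.

\begin{theorem}[Characterization of the Blackwell Frontier]\label{thm:main}
Let the data be arbitrary and let $\tau\in\Pi_\cP$.
\begin{enumerate}[(1)]
\item If $\cP$ is closed and convex, then $\tau\in\overline\Pi_\cP$ if and only if some sequence certifies $\tau$ in $\cP$.
\item For any $\cP$, we have $\tau\in\overline\Pi_\cP$ if and only if, for every $\og\in\cP$ with $\og\succeq\tau^\theta$, some sequence certifies $\tau$ in $\cP_{\og}$.
\end{enumerate}
\end{theorem}

The functions $\varphi_n$ act as Lagrange multipliers, and no constraint qualification is needed. In Example~\ref{ex:missing}, announce whether the record is missing and, if it is present, report it correctly with probability $3/4$. The constant sequence $\varphi_n(p)=(1/4-p)^++(p-3/4)^+$ is binding. It leaves no nonzero direction free at $p=1/4$ or $p=3/4$, where the posteriors are carried by $\{0,1\}$. At $p=1/2$ the posterior is $\delta_e$, which cannot be split. So this signal is undominated, although its leakage is strictly below the bound.

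When $\Theta$ is finite, one sequence serves all signals with a given leakage. Call a dilation $K$ on $\Delta(\Theta)$ \emph{permissible} at $\gamma$ if $\gamma K\in\cP$, and put
\[
V_K(\nu):=\operatorname{span}\{\nu'-\nu:\nu'\in\operatorname{supp}K(\nu)\}\subseteq\R^\Theta .
\]

\begin{theorem}[Rank Test]\label{thm:finite}
Let $\Theta$ be finite, let $\cP$ be closed and convex, and let $\gamma\in\cP$.
\begin{enumerate}[(1)]
\item There is a field of subspaces $D_{\cP,\gamma}(\nu)$, unique up to a $\gamma$-null set, such that
\[
V_K(\nu)\subseteq D_{\cP,\gamma}(\nu)\subseteq N_\Phi(\nu)\qquad\gamma\text{-almost surely}
\]
for every permissible $K$ and every binding $\Phi$, with equality throughout for some $K$ and $\Phi$.
\item For any data, a signal $\tau$ with leakage $\gamma$ is undominated if and only if $\tau$-almost every $\mu$ has finite support and the family $(k(\omega))_{\omega\in\operatorname{supp}\mu}$ is linearly independent in $\R^\Theta/D_{\cP,\gamma}(\mu^\theta)$.
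\end{enumerate}
\end{theorem}

In particular, almost every posterior of an undominated signal satisfies
\[
|\operatorname{supp}\mu|+\dim D_{\cP,\gamma}(\mu^\theta)\le|\Theta| .
\]
Each unused dimension of the privacy budget lowers by one the number of states that can be pooled.

The subspaces are easy to compute for a discrete single bound. If $\gamma=\sum_ia_i\delta_{\nu_i}$ and $\og=\sum_jb_j\delta_{\overline\nu_j}$, consider the linear system
\[
x_{ij}\ge0,\qquad\sum_jx_{ij}=a_i,\qquad\sum_ix_{ij}=b_j,\qquad\sum_jx_{ij}(\overline\nu_j-\nu_i)=0 .
\]
Its solutions are the dilations from $\gamma$ to $\og$. Every permissible dilation can be continued to one of these, and doing so can only enlarge $V_K$. Thus $D_{\cP_{\og},\gamma}(\nu_i)$ is spanned by those $\overline\nu_j-\nu_i$ for which some solution has $x_{ij}>0$.

\begin{remark}\label{rem:sharp}
Finiteness and convexity are both needed. For a union of two single-bound sets with $|\Theta|=3$, and for a single-bound set with countable $\Theta$, there may be no field of subspaces depending only on $(\cP,\gamma)$ such that completeness modulo that field characterizes the frontier.
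\end{remark}

We now determine when two-stage signals exhaust the frontier. Let $\tilde t:=k(\tilde\omega)$ be the designer's own belief about $\tilde\theta$, which is a sufficient statistic. It is \emph{boundedly complete} if $\E[g(\tilde t)\mid\tilde\theta]=0$ implies $g(\tilde t)=0$ almost surely, for every bounded measurable $g$.

\begin{theorem}[Scope of the Two-Stage Decomposition]\label{thm:complete}
The following are equivalent.
\begin{enumerate}[(1)]
\item The statistic $\tilde t$ is boundedly complete.
\item For every privacy-permissible set $\cP$, closed or not, $\overline\Pi_\cP$ is the set of two-stage signals.
\item The same holds for every $\cP_{\og}$ such that $\og$ is the leakage of a binary signal.
\end{enumerate}
If they fail, there are a bound as in (3) and a decision problem with finitely many actions in which a signal independent of $\tilde\theta$ strictly outperforms every two-stage signal.
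\end{theorem}

Condition (1) holds when $\tilde\theta$ is observed, since $\tilde t$ is then a function of $\tilde\theta$. It also holds when $\tilde\theta\in\R^d$ has a density and $\tilde\omega$ is $\tilde\theta$ plus independent standard Gaussian noise, by completeness of the Gaussian location family. For finite $\Theta$, it says that $g\mapsto\E[g(\tilde t)\tilde t\,]\in\R^\Theta$ is injective. It therefore holds exactly when $\tilde t$ takes finitely many values and these are linearly independent. For a binary attribute, the decomposition fails for some bound as soon as the data generate three distinct beliefs.

The implication from (1) to (2) uses the argument behind the theorem of \citet{basu1955}. Converses to Basu's theorem, of a different kind, appear in \citet{lehmann1981}.

\section{Blackwell Frontier of Privacy-Permissible Set}\label{sec:sets}

The results above also add to the model with an observed sensitive variable, where the decomposition takes the frontier of $\cP$ as given. Setting $\Omega=\Theta$ characterizes that frontier.

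\begin{proposition}\label{prp:frontier}
Let $\cP$ and $\cP'$ be closed convex privacy-permissible sets.
\begin{enumerate}[(1)]
\item A distribution $\gamma\in\cP$ is maximal in $\cP$ if and only if some binding sequence has $N_\Phi(\nu)=\{0\}$ for $\gamma$-almost every $\nu$. For finite $\Theta$, this is equivalent to $D_{\cP,\gamma}=\{0\}$ almost surely.
\item If $\Theta$ is finite and $\gamma\in\cP\cap\cP'$, then $D_{\cP\cap\cP',\gamma}=D_{\cP,\gamma}\cap D_{\cP',\gamma}$ almost surely.
\end{enumerate}
\end{proposition}

By part (2), several privacy requirements imposed together can be analyzed one at a time. We next treat two classes for which the criterion is explicit for every $\Theta$.

\subsection{Ex-Post Privacy and Leakage Budgets}

Let $\psi_1,\dots,\psi_m:\Delta(\Theta)\to[0,\infty]$ be convex and lower semicontinuous, let $b_1,\dots,b_m$ be finite, and set
\[
\cP=\Big\{\gamma\in\Gamma:\int\psi_i\,d\gamma\le b_i\text{ for all }i\Big\}.
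\]
A signal $\tau$ \emph{exhausts} budget $i$ if $\int\psi_i\,d\tau^\theta=b_i$.

\begin{proposition}\label{prp:budget}
A signal $\tau\in\Pi_\cP$ is undominated if and only if $\tau$-almost every $\mu$ has no nonzero split $\eta$ such that $J_{\psi_i}(\mu^\theta,\eta^\theta)$ is finite for every $i$ and zero for every exhausted $i$.
\end{proposition}

Ex-post privacy is the case of one budget $b=0$, with $\psi$ equal to $0$ on a compact convex set $\mathcal M$ and to $\infty$ elsewhere. The condition then says that posteriors are extreme points of $\{\mu:\mu^\theta\in\mathcal M\}$, in agreement with Proposition~1 of \citet{xu2025}. Their images need not be extreme in $\mathcal M$, as Example~\ref{ex:missing} shows. A bound on mutual information is the case in which $\psi$ is relative entropy with respect to $\mu_0^\theta$. By strict convexity, a signal that exhausts this bound is undominated exactly when almost all of its posteriors are complete modulo $\{0\}$.

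\subsection{Posterior-Mean Privacy}

Take an integrable real statistic of $\tilde\theta$, let $f(\omega)$ be its conditional mean given $\omega$, and let $F$ be the law of $f(\tilde\omega)$. Write $x(\mu):=\int f\,d\mu$, and let $\kappa_\tau$ be the law of $x(\mu)$ under $\tau$. Given $\ok\preceq F$, the constraint is $\kappa_\tau\preceq\ok$, where $\preceq$ is the convex order on $\R$.

Put $u_\kappa(z):=\int|x-z|\,\kappa(dx)$. For laws with equal means, $\kappa\preceq\ok$ is equivalent to $u_\kappa\le u_{\ok}$. Define
\[
U_\kappa:=\{z:u_\kappa(z)<u_{\ok}(z)\},\qquad I:=\operatorname{int}\operatorname{conv}\operatorname{supp}\ok .
\]
The components of the open set $U_\kappa$ are the irreducible intervals of \citet{beiglbock2016}. Between measures, $\le$ denotes setwise inequality.

\begin{proposition}\label{prp:mean}
\begin{enumerate}[(1)]
\item A signal $\tau$ with $\kappa_\tau\preceq\ok$ is undominated if and only if almost every posterior $\mu$ either is a point mass, or has $x(\mu)\notin U_{\kappa_\tau}$ and is carried by two states with different values of $f$.
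\item A law $\kappa\preceq\ok$ is induced by an undominated signal if and only if $\kappa|_{U_\kappa}\le F$.
\item Every undominated signal has $\kappa_\tau=\ok$ if and only if $F|_I\le\ok$.
\end{enumerate}
\end{proposition}

Thus the bound can be slack wherever the state is fully revealed. Proposition~3 of \citet{xu2025}, which concerns $\Omega=\Theta$, asserts that $\kappa_\tau=\ok$ on the whole frontier. Part (3) is the exact condition for that assertion. It fails, for instance, whenever $F$ is atomless with interval support and $\ok$ is nondegenerate with finite support. For a small counterexample, regard the record in Example~\ref{ex:missing} as the observed sensitive variable and set $f(0)=0$, $f(e)=1/2$ and $f(1)=1$. The signal described after Theorem~\ref{thm:main} is undominated and does not attain the bound.

\section{Discussion and Future Work}\label{sec:disc}

A designer who observes the sensitive variable can always spend what remains of a privacy budget, whatever has already been disclosed. Bounded completeness is exactly the property of the data that preserves this ability. Without it, one disclosure can put part of the budget out of reach, and the frontier contains signals whose leakage is not maximal. Theorems~\ref{thm:main} and~\ref{thm:finite} identify these signals.

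Two questions remain. First, for infinite $\Theta$ our certificates come from a minimax argument, and we have explicit criteria only for the classes in Section~\ref{sec:sets}. Second, Proposition~\ref{prp:mean}(2) lists the leakages of undominated signals in one dimension. We do not have a comparable list in higher dimensions, where a posterior can be constrained in some directions and free in others.

\appendix

\section{Appendix}

\subsection{Proofs for Section~\ref{sec:char}}

We use three standard tools.

\emph{Variance.} Let $(g_j)$ be dense in the unit ball of $C(\Omega)$. Put $\|\eta\|^2:=\sum_j2^{-j}(\int g_j\,d\eta)^2$ and $\Psi(\tau):=\int\|\mu\|^2\,\tau(d\mu)$. For every dilation $L$,
\begin{equation}\label{eq:var}
\Psi(\tau L)-\Psi(\tau)=\iint\|\mu'-\mu\|^2\,L(d\mu'|\mu)\,\tau(d\mu).
\end{equation}
So the continuous function $\Psi$ is strictly increasing in the Blackwell order, and $\tau L=\tau$ if and only if $L(\mu)=\delta_\mu$ almost surely.

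\emph{Minimax.} Let $X$ and $Y$ be convex subsets of topological vector spaces, with $X$ compact. If $\Lambda:X\times Y\to\R$ is continuous and affine in each variable separately, then $\max_X\inf_Y\Lambda=\inf_Y\max_X\Lambda$ \citep{sion1958}.

\emph{Selection.} Consider a property of splits that defines a Borel set of pairs $(\mu,\mu+\eta)$. The set $B$ of beliefs having a split with this property is analytic, hence $\tau$-measurable. By the Jankov--von Neumann theorem, such a split $\eta(\mu)$ can be chosen in a Borel way on a Borel subset of $B$ of measure $\tau(B)$ \citep[Theorems 18.1 and 21.10]{kechris1995}. To \emph{apply} these splits is to use the dilation that equals $[\mu\pm\eta(\mu)]$ on this subset and $\delta_\mu$ elsewhere.

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(1) A maximizer of $\Psi$ on the compact set $\{\tau'\succeq\tau:\tau'^\theta\in\cP\}$ is undominated.

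(2) ``Only if''. Let $\tau$, $\gamma$ and $\tau_\gamma$ be as in Definition~\ref{def:two}, and let $\tau'\in\Pi_\cP$ dominate $\tau$. Then $\tau'^\theta\succeq\gamma$, so $\tau'^\theta=\gamma$. Since also $\tau'\succeq\tau_\gamma$, we get $\tau'=\tau$.

``If''. Put $\gamma=\tau^\theta$ and let $\tau_\gamma$ minimize $\Psi$ on the compact set $\{\tau'\preceq\tau:\tau'^\theta=\gamma\}$. It is minimal among all signals with leakage $\gamma$. The set $\{\tau'\succeq\tau_\gamma:\tau'^\theta=\gamma\}$ contains $\tau$ and lies in $\Pi_\cP$, so $\tau$ is maximal in it.
\end{proof}

\begin{lemma}\label{lem:split}
\begin{enumerate}[(1)]
\item If $\rho\in\Delta(\Delta(\Omega))$ has barycenter $\mu$ and $\rho\ne\delta_\mu$, then $\mu$ has a nonzero split $\eta$ such that
\begin{equation}\label{eq:jensen}
\tfrac12V(\mu+\eta)+\tfrac12V(\mu-\eta)\le\int V\,d\rho
\end{equation}
for all lower semicontinuous convex $V:\Delta(\Omega)\to(-\infty,\infty]$.
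\item If $\Theta$ is finite and $K$ is a dilation, then $V_K(\nu)$ is the range of the covariance matrix $\Sigma_K(\nu)$ of $K(\nu)$. Each $v\in V_K(\nu)$ satisfies $[\nu\pm\varepsilon v]\preceq K(\nu)$ for all small $\varepsilon>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w$ be measurable with $|w|\le1$ and $\int w\,d\rho=0$, and put $\eta=\int w(\mu')\mu'\,\rho(d\mu')$. Then $\mu\pm\eta$ are the barycenters of the probability measures $(1\pm w)\rho$. So $\eta$ is a split, and Jensen's inequality gives \eqref{eq:jensen}.

For (1), choose a continuous $g$ with $|g|\le1/2$ such that $w(\mu')=\int g\,d(\mu'-\mu)$ is not $\rho$-almost surely zero. Then $\int g\,d\eta=\int w^2\,d\rho>0$.

For (2), the kernel of $\Sigma_K(\nu)$ is $V_K(\nu)^\perp$, which gives the first claim. If $v=\Sigma_K(\nu)a$, the construction above with $\rho=K(\nu)$ and $w(\nu')=\varepsilon\langle a,\nu'-\nu\rangle$ yields the split $\varepsilon v$.
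\end{proof}

The next lemma supplies the multipliers for both Theorem~\ref{thm:main} and Theorem~\ref{thm:finite}.

\begin{lemma}\label{lem:mult}
Let $\cP$ be closed and convex, and let $\tau\in\Pi_\cP$ have leakage $\gamma$. Let $c:\Delta(\Omega)^2\to[0,\infty)$ be bounded, Borel in its first argument, continuous in its second, and zero on the diagonal. Suppose that
\[
\iint c(\mu,\mu')\,L(d\mu'|\mu)\,\tau(d\mu)=0\quad\text{for every dilation $L$ with }\tau L\in\Pi_\cP .
\]
Then there is a sequence $(\varphi_n)$, binding for $\cP$ at $\gamma$, with the following property. For $\tau$-almost every $\mu$, every split $\eta$ of $\mu$ with $c(\mu,\mu+\eta)>0$ satisfies $J_{\varphi_n}(\mu^\theta,\eta^\theta)\to\infty$.
\end{lemma}

\begin{proof}
Let $R$ be the set of joint laws $\rho=\tau\otimes L$ with $L$ a dilation. It is defined by its first marginal and by the equations $\int a(\mu)\big(\int g\,d(\mu'-\mu)\big)\,d\rho=0$ for continuous $a$ and $g$. Hence it is compact and convex.

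The map $\rho\mapsto\int c\,d\rho$ is continuous on $R$. Indeed, $\mu\mapsto c(\mu,\cdot)$ is a bounded Borel map into the separable Banach space $C(\Delta(\Omega))$, so it is an $L^1(\tau)$ limit of continuous maps. Since the first marginal is fixed, the corresponding integrals converge uniformly on $R$.

Fix $n$. For $(\rho,\gamma')\in R\times\cP$ and continuous convex $\varphi$, let
\[
\Lambda=n\int c\,d\rho+\int\varphi\,d\gamma'-\int\varphi(\mu'^\theta)\,d\rho .
\]
The infimum over $\varphi$ is $-\infty$ unless $(\tau L)^\theta\preceq\gamma'$. In that case $\tau L\in\Pi_\cP$ by Assumption~\ref{ass:lower}, and the infimum is $0$. This case occurs for the identity dilation and $\gamma'=\gamma$. By the minimax theorem there is a $\varphi_n$ such that, for all $(\rho,\gamma')\in R\times\cP$,
\begin{equation}\label{eq:dual}
\int\varphi_n\,d(\gamma'-\gamma)+\int\big[n\,c(\mu,\mu')-\varphi_n(\mu'^\theta)+\varphi_n(\mu^\theta)\big]\,d\rho\le2^{-n}.
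\end{equation}
The identity dilation gives $s_\cP(\varphi_n)\le2^{-n}$, so the sequence is binding.

Let $B_n$ be the set of $\mu$ that have a split $\eta$ with
\[
\tfrac n2\,c(\mu,\mu+\eta)-J_{\varphi_n}(\mu^\theta,\eta^\theta)>1 .
\]
Apply these splits and take $\gamma'=\gamma$ in \eqref{eq:dual}. Since $c\ge0$, this gives $\tau(B_n)\le2^{-n}$. By the Borel--Cantelli lemma, almost every $\mu$ lies in only finitely many $B_n$. For such a $\mu$ and all large $n$, every split satisfies $J_{\varphi_n}(\mu^\theta,\eta^\theta)\ge\frac n2c(\mu,\mu+\eta)-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1) ``If''. Let $\Phi$ certify $\tau$, and let $\tau L\in\Pi_\cP$. The gaps
\[
G_n(\mu):=\int\varphi_n(\mu'^\theta)\,L(d\mu'|\mu)-\varphi_n(\mu^\theta)\ge0
\]
satisfy $\sum_n\int G_n\,d\tau\le\sum_ns_\cP(\varphi_n)<\infty$. Hence $G_n(\mu)\to0$ for almost every $\mu$. If such a $\mu$ has $L(\mu)\ne\delta_\mu$, Lemma~\ref{lem:split}(1) gives a nonzero split with $J_{\varphi_n}(\mu^\theta,\eta^\theta)\le G_n(\mu)$ for all $n$. Then $\eta^\theta\in N_\Phi(\mu^\theta)$, so $\mu$ is not complete modulo $N_\Phi(\mu^\theta)$. Therefore $L(\mu)=\delta_\mu$ almost surely, and $\tau L=\tau$.

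``Only if''. By \eqref{eq:var}, an undominated $\tau$ satisfies the hypothesis of Lemma~\ref{lem:mult} with $c(\mu,\mu')=\|\mu'-\mu\|^2$. Let $\Phi$ be the resulting sequence. For almost every $\mu$, every nonzero split $\eta$ and every $\varepsilon\in(0,1]$, we have $J_{\varphi_n}(\mu^\theta,\varepsilon\eta^\theta)\to\infty$. Hence $\eta^\theta\notin N_\Phi(\mu^\theta)$, and $\Phi$ certifies $\tau$.

(2) If $\tau'\in\Pi_\cP$ strictly dominates $\tau$, then $\og:=\tau'^\theta\in\cP$ dominates $\tau^\theta$, and $\tau$ is not maximal in $\Pi_{\cP_{\og}}$. Conversely, $\Pi_{\cP_{\og}}\subseteq\Pi_\cP$ for every $\og\in\cP$. So $\tau\in\overline\Pi_\cP$ if and only if $\tau\in\overline\Pi_{\cP_{\og}}$ for all $\og\in\cP$ above $\tau^\theta$. Now apply (1) to each $\cP_{\og}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
(1) Let $K$ be permissible and $\Phi$ binding. As in the previous proof, $\int\varphi_n\,dK(\nu)-\varphi_n(\nu)\to0$ almost surely. Lemma~\ref{lem:split}(2) then gives
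\begin{equation}\label{eq:weak}
V_K(\nu)\subseteq N_\Phi(\nu)\qquad\gamma\text{-almost surely}.
\end{equation}

Let $r(K):=\int\operatorname{rank}\Sigma_K(\nu)\,\gamma(d\nu)$, and choose permissible dilations $K_j$ with $r(K_j)$ tending to the supremum of $r$ over permissible dilations. The dilation $K^*:=\sum_{j\ge1}2^{-j}K_j$ is permissible because $\cP$ is closed and convex. Since $V_{K^*}\supseteq V_{K_j}$, it attains the supremum. For any permissible $K$, the permissible dilation $\frac12(K+K^*)$ has subspaces $V_K+V_{K^*}$. Maximality of $r(K^*)$ thus forces $V_K\subseteq V_{K^*}$ almost surely. Put $D:=V_{K^*}$.

Let $Q(\nu)$ be the orthogonal projection onto $D(\nu)^\perp=\ker\Sigma_{K^*}(\nu)$, which is Borel in $\nu$. The function $c(\nu,\nu')=|Q(\nu)(\nu'-\nu)|^2$ integrates to zero under every permissible dilation. Apply Lemma~\ref{lem:mult} with $\Omega=\Theta$, $k(\theta)=\delta_\theta$ and $\tau=\gamma$. It gives a binding $\Phi^*$ such that, for almost every $\nu$, each split $v\notin D(\nu)$ has $J_{\varphi^*_n}(\nu,v)\to\infty$. Hence $N_{\Phi^*}\subseteq D$ almost surely. Together with \eqref{eq:weak}, this proves the inclusions and the equality $V_{K^*}=D=N_{\Phi^*}$. Uniqueness follows from this equality.

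(2) If $\tau$ is undominated, Theorem~\ref{thm:main} gives a certificate $\Phi$. Since $D\subseteq N_\Phi$, almost every $\mu$ is complete modulo $D(\mu^\theta)$. Conversely, this completeness property makes $\Phi^*$ a certificate.

Completeness modulo $D(\mu^\theta)$ means that $h\mapsto(h\mu)^\theta$ is injective as a map from $L^\infty(\mu)$ to $\R^\Theta/D(\mu^\theta)$. This requires $L^\infty(\mu)$ to have finite dimension, that is, $\mu$ to have finite support. The map then sends the basis of indicators of support points to the vectors $\mu(\{\omega\})k(\omega)$. So injectivity is the stated independence.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:sharp}]
Write $\nu_0=\mu_0^\theta$ and take $\gamma=\delta_{\nu_0}$, so that a field is a single subspace $D$. For a split $v$ of $\nu_0$, consider the data consisting of a fair sign $\tilde\omega=\pm1$, with $k(\pm1)=\nu_0\pm v$. If $D$ characterizes the frontier, the uninformative signal for these data is strictly dominated in $\Pi_\cP$ exactly when $v\in D$.

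First let $|\Theta|=3$ and $\cP=\cP_{[\nu_0\pm v_1]}\cup\cP_{[\nu_0\pm v_2]}$, where $v_1$ and $v_2$ are linearly independent splits. The uninformative signal is strictly dominated exactly when $v\in\R v_1\cup\R v_2$. So $D$ contains $v_1$ and $v_2$ but not their average, which is impossible.

Next let $\Theta=\{1,2,\dots\}\times\{-1,1\}$ and $\nu_0(n,j)=2^{-n-1}$. For $z\in\{0,1\}^{\mathbb N}$, put $v_z(n,j)=2^{-n-1}jz_n$. Let $\tilde z$ have independent coordinates with $\mathbb P(\tilde z_n=1)=1/n$, and let $\tilde\epsilon$ be an independent fair sign. Let $\og$ be the law of $\nu_0+\tilde\epsilon v_{\tilde z}$, and let $\cP=\cP_{\og}$.

The convex function $\chi_n(\nu)=2^n|\nu(n,1)-\nu(n,-1)|$ has mean $1/n$ under $\og$. For the sign data with $v=v_z$, an informative signal gives $\chi_n$ the mean $bz_n$, with $b>0$ independent of $n$. If $z$ has infinitely many ones, no informative signal is permissible, so $v_z\notin D$. By the second Borel--Cantelli lemma, $v_{\tilde z}\notin D$ almost surely.

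Now take the data $\tilde\omega=(\tilde z,\tilde\epsilon)$ with $k(z,\epsilon)=\nu_0+\epsilon v_z$. The signal that reveals $\tilde z$ has leakage $\gamma$, and almost all of its posteriors are complete modulo $D$. Yet full disclosure is permissible and strictly dominates it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Since $\E[g(\tilde t)\tilde t(B)]=\E[g(\tilde t)\mathbf 1\{\tilde\theta\in B\}]$, the condition $\E[g(\tilde t)\mid\tilde\theta]=0$ is the same as the equality of measures $\E[g(\tilde t)\tilde t\,]=0$. Also, the posterior about $\tilde\theta$ after any signal is the conditional mean of $\tilde t$.

``(1) implies (2)''. Let $\tau\in\overline\Pi_\cP$ have leakage $\gamma$, and let $\tau'\in\Pi_\cP$ have leakage $\gamma'=\gamma K$ for a dilation $K$. By Lemma~\ref{lem:basic}(2), it suffices to show that $\gamma'=\gamma$.

Under the signal $\tau'$, let $M(\nu')$ be the conditional law of $\tilde t$ given that the posterior about $\tilde\theta$ is $\nu'$. Its barycenter is $\nu'$. On an auxiliary space, draw in turn $\hat\mu\sim\tau$, $\hat\nu\sim K(\hat\mu^\theta)$ and $\hat t\sim M(\hat\nu)$. Then $\hat\nu\sim\gamma'$, the variable $\hat t$ has the law of $\tilde t$, and
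\[
\E[\hat t\mid\hat\mu,\hat\nu]=\hat\nu,\qquad\E[\hat t\mid\hat\mu]=\hat\mu^\theta .
\]
Let $\tilde\mu$ be the random posterior of the signal $\tau$, so that $\E[\tilde t\mid\tilde\mu]=\tilde\mu^\theta$. For a Borel set $A\subseteq\Delta(\Omega)$, put
\[
g(t):=\mathbb P(\tilde\mu\in A\mid\tilde t=t)-\mathbb P(\hat\mu\in A\mid\hat t=t).
\]
Then
\[
\E[g(\tilde t)\tilde t\,]=\E[\mathbf 1_A(\tilde\mu)\tilde t\,]-\E[\mathbf 1_A(\hat\mu)\hat t\,]=\int_A\mu^\theta\,d\tau-\int_A\mu^\theta\,d\tau=0 .
\]
By (1), $g(\tilde t)=0$ almost surely. As $A$ was arbitrary, $(\tilde\mu,\tilde t)$ and $(\hat\mu,\hat t)$ have the same law.

Using fresh randomness, the designer can draw $\tilde\nu$ from the conditional law of $\hat\nu$ given $(\hat\mu,\hat t)=(\tilde\mu,\tilde t)$. Then $(\tilde\mu,\tilde\nu,\tilde t)$ has the law of $(\hat\mu,\hat\nu,\hat t)$. The signal $(\tilde\mu,\tilde\nu)$ dominates $\tau$, and its posterior about $\tilde\theta$ is $\E[\tilde t\mid\tilde\mu,\tilde\nu]=\tilde\nu$. Its leakage is therefore $\gamma'\in\cP$. Since $\tau$ is undominated, $\gamma'=\gamma$.

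``(2) implies (3)'' is immediate.

``(3) implies (1)''. Suppose that (1) fails. Choose $g$ with $|g|\le1$, $\E[g(\tilde t)\tilde t\,]=0$ and $g(\tilde t)$ not almost surely zero. Then $\eta:=(g\circ k)\mu_0$ is a split of $\mu_0$ with $\eta^\theta=0$. So the signal $\tau_0:=[\mu_0\pm\eta]$ is independent of $\tilde\theta$.

For $a\in C(\Theta)$, write $\ell_a(t)=\int a\,dt$. We claim that there are $a\in C(\Theta)$ and $z\in\R$ such that $y:=\ell_a\circ k-z$ and $H:=\{y>0\}$ satisfy
\[
\mu_0(y=0)=0,\qquad\eta(H)\ne0 .
\]
Otherwise, for every $a$, the distribution function of the image of $\eta$ under $\ell_a\circ k$ vanishes off a countable set. That image is then zero, so $\E[g(\tilde t)e^{\ell_a(\tilde t)}]=0$ for every $a$. The functions $e^{\ell_a}$ span an algebra that contains the constants and separates the points of $\Delta(\Theta)$. The Stone--Weierstrass theorem gives $g(\tilde t)=0$ almost surely, a contradiction.

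Since $\eta(H)\ne0=\eta(\Omega)$, we have $0<\mu_0(H)<1$. Let $\og$ be the leakage of the binary signal $\mathbf 1_H$, so that $\overline\cP=\{\og\}$ for $\cP=\cP_{\og}$. Let $y_+>0>y_-$ be the conditional means of $y$ on $H$ and on its complement.

Take any $\tau$ with leakage $\og$. Under $\tau$, the quantity $\int y\,d\mu=\ell_a(\mu^\theta)-z$ equals $y_+$ with probability $\mu_0(H)$ and $y_-$ otherwise. Thus
\[
\int\Big|\int y\,d\mu\Big|\,\tau(d\mu)=\int|y|\,d\mu_0=\iint|y|\,d\mu\,\tau(d\mu).
\]
It follows that almost every $\mu$ is carried by $H$ or by its complement, and hence that
\begin{equation}\label{eq:affine}
\mu(H)=\frac{\int y\,d\mu-y_-}{y_+-y_-}\qquad\tau\text{-almost surely}.
\end{equation}
Suppose that $\tau=\tau_0L$. Then $L(\mu_0\pm\eta)\le2\tau$, so integrating \eqref{eq:affine} shows that it also holds at $\mu_0+\eta$ and at $\mu_0-\eta$. Since $\int y\,d\eta=0$, subtracting gives $\eta(H)=0$, a contradiction.

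So no signal with leakage $\og$ dominates $\tau_0$. By Lemma~\ref{lem:basic}(1), some signal in $\overline\Pi_\cP$ dominates $\tau_0$. It is not a two-stage signal, and (3) fails.

For the last assertion, let $X$ be the compact convex set of signals with leakage $\og$. For each $\tau\in X$, the infimum of $\int V\,d(\tau-\tau_0)$ over continuous convex $V$ is $-\infty$. The minimax theorem gives one such $V$ with $\max_{\tau\in X}\int V\,d\tau<\int V\,d\tau_0$. The strict inequality survives uniform approximation of $V$ by a maximum of finitely many continuous affine functions. Such a maximum is the value function of a decision problem with finitely many actions.
\end{proof}

\subsection{Proofs for Section~\ref{sec:sets}}

\begin{proof}[Proof of Proposition~\ref{prp:frontier}]
(1) Take $\Omega=\Theta$ and $k(\theta)=\delta_\theta$, so that $\Pi_\cP=\cP$. The space $N_\Phi(\nu)$ consists of multiples of splits of $\nu$. Hence $\nu$ is complete modulo $N_\Phi(\nu)$ exactly when $N_\Phi(\nu)=\{0\}$. The claims follow from Theorems~\ref{thm:main}(1) and~\ref{thm:finite}(1).

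(2) A dilation permissible for $\cP\cap\cP'$ is permissible for both sets, which gives one inclusion. For the other, let $K$ and $K'$ attain $D_{\cP,\gamma}$ and $D_{\cP',\gamma}$. Let $v_\theta(\nu)$, $\theta\in\Theta$, be the columns of the orthogonal projection onto $V_K(\nu)\cap V_{K'}(\nu)$. By Lemma~\ref{lem:split}(2), there is a least positive integer $n(\nu)$ such that every $[\nu\pm v_\theta(\nu)/n(\nu)]$ is dominated by both $K(\nu)$ and $K'(\nu)$. It is Borel in $\nu$ because the order is closed. Let $K''(\nu)$ be the average of these two-point laws. Then $\gamma K''$ is dominated by both $\gamma K$ and $\gamma K'$, so it lies in $\cP\cap\cP'$. Moreover, $V_{K''}=V_K\cap V_{K'}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:budget}]
Each $\psi_i(\mu^\theta)$ is finite almost surely, so the costs $J_{\psi_i}$ are well defined.

``If''. Let $\tau L\in\Pi_\cP$. The nonnegative gap $\int\psi_i(\mu'^\theta)\,L(d\mu'|\mu)-\psi_i(\mu^\theta)$ has finite integral for every $i$, and zero integral for every exhausted $i$. For almost every $\mu$ with $L(\mu)\ne\delta_\mu$, Lemma~\ref{lem:split}(1) therefore yields a split of the excluded kind. Hence $\tau L=\tau$.

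``Only if''. Suppose that such splits exist on a set of positive measure. Then, for some integer $C$, they exist on a set of positive measure with all costs at most $C$. Apply them with probability $\varepsilon>0$. The use of each exhausted budget is unchanged, and the use of any other rises by at most $\varepsilon C$. For small $\varepsilon$, the new signal lies in $\Pi_\cP$ and strictly dominates $\tau$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:mean}]
We start with two observations.

First, $\tau\mapsto u_{\kappa_\tau}(z)$ is continuous on $\cT$. This is clear for continuous $f$, and replacing $f$ by $g$ changes the value by at most $\|f-g\|_{L^1(\mu_0)}$, uniformly in $\tau$. So the sets $\{\tau:\kappa_\tau=\kappa\}$ and $\{\tau:\kappa_\tau\preceq\ok\}$ are compact. By maximizing $\Psi$, each element of either set is dominated by a maximal element of that set.

Second, call $\mu$ \emph{simple} if it is a point mass or is carried by two states with different values of $f$. Any other $\mu$ that integrates $f$ has a nonzero split with $\int f\,d\eta=0$. This is clear for two states with equal values, and otherwise it follows from $\dim L^\infty(\mu)\ge3$. Applying such splits leaves $\kappa_\tau$ unchanged. Hence a maximal element of either set has simple posteriors almost surely.

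(1) Write $\kappa=\kappa_\tau$ and $U=U_\kappa$.

``Only if''. The posteriors are simple. Suppose that two-point posteriors with mean in $U$ have positive measure. Then there are rationals $a<b$ and $r>0$ with $[a-r,b+r]\subseteq U$, and a set of positive measure of posteriors that have mean in $[a,b]$ and a split with $\int f\,d\eta=r$. Apply these splits with probability $\varepsilon$. This raises $u_\kappa$ by at most $\varepsilon r$ on $[a-r,b+r]$ and leaves it unchanged elsewhere. Since $u_{\ok}-u_\kappa$ has a positive minimum on that interval, the constraint holds for small $\varepsilon$. So $\tau$ is not undominated.

``If''. Let $\kappa_{\tau L}\preceq\ok$, and let $Z$ be a countable dense subset of $\R\setminus U$. For $z\in Z$ we have $u_{\kappa_{\tau L}}(z)=u_\kappa(z)$. Thus, for almost every $\mu$, the law of $x(\mu')$ under $L(\mu)$ does not charge both sides of any $z\in Z$.

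If this law is nondegenerate, its mean $x(\mu)$ lies in the interior of the convex hull of its support. That open interval misses $Z$, so $x(\mu)\in U$. Hence $x(\mu')=x(\mu)$ almost surely whenever $x(\mu)\notin U$. A belief on two given states with different values of $f$ is determined by its mean, and a point mass cannot be spread. Therefore $\tau L=\tau$.

(2) Write $U=U_\kappa$.

``Only if''. Posteriors with mean in $U$ are point masses by (1). So $F(B)=\int\mu(f\in B)\,\tau(d\mu)\ge\kappa(B)$ for every Borel $B\subseteq U$.

``If''. Put $\sigma=\kappa|_U$ and reveal $\omega$ with probability $(d\sigma/dF)(f(\omega))$. On the remaining event, $f(\tilde\omega)$ has the subprobability law $F-\sigma$. Since $\kappa\preceq F$, we have $\kappa-\sigma\preceq F-\sigma$. By \citet{strassen1965}, these two measures have a coupling $(X,Y)$ with $\E[Y\mid X]=X$. On the remaining event, announce a draw of $X$ given $Y=f(\tilde\omega)$.

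The resulting signal induces $\kappa$. Let $\tau$ be a maximal signal that dominates it and induces $\kappa$. The posteriors of $\tau$ are simple. They include the point masses already revealed, which account for all the mass of $\kappa$ on $U$. By (1), $\tau$ is undominated.

(3) ``If''. Let an undominated signal induce $\kappa$. For $z\notin I$, the measure $\ok$ lies on one side of $z$, so $u_{\ok}(z)=|z-x(\mu_0)|\le u_\kappa(z)$. Hence $U_\kappa\subseteq I$, and (2) gives $\kappa\le F\le\ok$ on $U_\kappa$.

The second distributional derivative of $u_{\ok}-u_\kappa$ is $2(\ok-\kappa)$. On a component of $U_\kappa$, this function is therefore convex and positive. It also tends to zero at both ends of the component, whether finite or infinite, because the two means agree. This is impossible. So $U_\kappa$ is empty and $\kappa=\ok$.

``Only if''. Suppose that $F|_I\not\le\ok$. Choose $[a,b]\subseteq I$ such that $\xi:=(F-\ok)^+|_{[a,b]}$ is nonzero. The restrictions $\beta_-$ and $\beta_+$ of $\ok$ to $(-\infty,a)$ and $(b,\infty)$ are nonzero. Each $x\in[a,b]$ is the mean of a mixture of their normalizations. Integrating over $\xi$ gives constants $\alpha_\pm>0$ with $\xi\preceq\alpha_-\beta_-+\alpha_+\beta_+$. For $0<\varepsilon\le\min\{1,1/\alpha_-,1/\alpha_+\}$, put
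\[
\kappa':=\ok-\varepsilon(\alpha_-\beta_-+\alpha_+\beta_+)+\varepsilon\xi,
\qquad
\sigma:=(F\wedge\ok)|_{[a,b]}+\varepsilon\xi .
\]
Then $\kappa'$ is a probability measure with $\kappa'\preceq\ok$. Moreover, $\sigma\le\kappa'$ and $\sigma\le F$, while $\sigma\not\le\ok$.

Reveal $\omega$ with probability $(d\sigma/dF)(f(\omega))$, and otherwise send one fixed message. The measures $F-\sigma$ and $\kappa'-\sigma$ have the same mass and mean. So the induced law of posterior means is obtained from $\kappa'$ by collapsing $\kappa'-\sigma$ to its mean, and the constraint holds. An undominated signal $\tau$ that dominates this one keeps its point-mass posteriors. Hence $\kappa_\tau\ge\sigma$, and so $\kappa_\tau\ne\ok$.
\end{proof}

\end{document}
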